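# One Loss Function, Every Polytope: Limits on Optimal Fixed-Point Count Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private count mechanism has a *fixed point* if it leaves a target distribution of counts unchanged. Without this constraint, a remapped geometric mechanism is optimal for every loss that grows with the size of the error. Kohli and Laskowski asked whether optimal fixed-point mechanisms have a comparably compact description, and how quickly they can be constructed.

We give three limits on such results, for every fixed privacy parameter. First, we construct a single increasing loss function for which **every polytope** is affinely isomorphic to the set of exactly optimal fixed-point mechanisms for some target. This loss can be made arbitrarily close, in ratio, to absolute deviation or to squared error.

The other two results allow the loss to depend on the true count. For one target on $n$ counts, a collection containing a $(1+n^{-6})$-approximate optimum for every monotone loss needs $2^{\Theta(n^2)}$ members, against at most $n^n$ without the fixed point. Finally, high-accuracy construction on $O(k)$ counts is at least as hard as approximately solving a feasible dense $k\times k$ zero-one system over the unit cube. All our targets place nearly all their mass on one count.

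**Keywords:** Differential Privacy, Fixed-Point Count Mechanisms, Convex Polytopes, Universality, Lower Bounds

## 1 Introduction

A published table of counts serves two audiences. Some readers want a particular entry, such as the number of cases in their county. Others want the distribution of the entries, such as the fraction of counties with no cases. Noise designed for the first audience can bias the answers given to the second.

Kohli and Laskowski [12] address this problem by requiring the noise to preserve a target distribution. They show that the resulting mechanisms are assembled from simple vectors called $\epsilon$-scales, and they give a heuristic that assembles one in $O(n^2)$ operations. This paper asks how much of that simplicity survives when the mechanism must be optimal.

### 1.1 Optimal Fixed-Point Count Mechanisms

Fix $\epsilon>0$, and put $\alpha=e^\epsilon$ and $\theta=1/(1+\alpha)$. Note that $\theta<1/2<\alpha\theta$. We call the possible counts $0,\dots,n-1$ *levels*.

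A vector $v$ is *neighbor indistinguishable* (NI) if $v_{i+1}\le\alpha v_i$ and $v_i\le\alpha v_{i+1}$ for all $i$. An *$\epsilon$-scale* is an NI probability vector in which one of these inequalities is tight for every $i$.

The private count mechanisms form the polytope $U$ of $n\times n$ matrices $T=(t_{i,j})$ with unit row sums and NI columns. For a target distribution $z$, written as a row vector, let
$$F[z]=\{T\in U: zT=z\}.$$

Count error is a linear function $\langle W,T\rangle=\sum_{i,j}w_{i,j}t_{i,j}$. The matrix $W$ is *row-wise concentrating* if it is nonnegative and, in each row $i$, nondecreasing in $|i-j|$. The main examples are $w_{i,j}=z_i\,\ell(|i-j|)$ for an increasing loss $\ell$. For these we write $\operatorname{Opt}(\ell,z)$ for the set of minimizers in $F[z]$.

Ghosh et al. [8] proved that every row-wise concentrating error is minimized over $U$ by applying some map $\{0,\dots,n-1\}\to\{0,\dots,n-1\}$ to the output of the truncated geometric mechanism. Section 7 of [12] asks whether the optimum over $F[z]$ has an analogous description for a reasonable class of losses. It also asks whether that optimum can be found faster than with general solvers.

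### 1.2 Summary of Contributions

**Universality for a Single Loss.** We construct one increasing loss $\ell$ such that, as $z$ varies, $\operatorname{Opt}(\ell,z)$ runs through all polytopes up to affine isomorphism (Theorem 1). An arbitrary linear system is stored in the target distribution, and any optimal mechanism reveals a nonnegative solution. The loss can be arbitrarily close to either error measure used in [12].

**Size of a Description.** For the class of losses treated by Ghosh et al., we rule out a compact description unconditionally (Theorem 2). Table 1 gives the comparison.

| To serve every row-wise concentrating $W$ | $U$, by [8] | $F[z]$, for our target |
|---|---|---|
| Mechanisms needed, up to a factor $1+n^{-6}$ | at most $n^n$ | $2^{\Theta(n^2)}$ |
| Scales needed for exact optima | at most $n$ | $2^{\Theta(n)}$ |
| One mechanism gives exact optima by post-processing | yes | no |

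*Table 1: The effect of a fixed point.*

**Constructor Runtime.** We embed a dense $k\times k$ linear feasibility problem in $6k+5$ levels (Theorem 3). A high-accuracy constructor for row-wise concentrating errors that matched the $O(n^2)$ runtime in [12] would therefore solve such problems in time linear in their size.

**Organization of Paper:** Section 2 reviews related work. Section 3 collects basic tools and a tractable case. Section 4 presents the universality theorem, and Section 5 the bounds on size and runtime. Section 6 discusses limitations. All proofs appear in the Appendix.

## 2 Related Works

The closest studies are [8] and [12]. Ghosh et al. remark that $U$ has vertices that cannot be derived from the geometric mechanism, but their users never need them. Kohli and Laskowski describe the extreme points of $F[z]$ in terms of scales, leaving open which ones minimize a natural error. We show that, once a fixed point is imposed, monotone losses can force arbitrary zigzag patterns.

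Several authors have explored the reach of the geometric mechanism. Schmutte and Yoder [14] prove it optimal for supermodular payoffs. Cormode et al. [4] study count mechanisms under other structural constraints. Brenner and Nissim [2] rule out universally optimal mechanisms for sums and histograms. Their obstruction comes from changing the query, whereas ours concerns a single count.

Preserving a distribution during randomization goes back at least to invariant post-randomization [9]; see also Bi and Shen [1]. Holohan et al. [10] study the extreme points of the related local privacy polytope.

The idea of proving a structured linear program as expressive as a general one is well established. Examples include two-commodity flow [11], three-way transportation polytopes [5], and local marginal polytopes [13]. Ding et al. [6] make the flow reduction nearly linear and stable under approximation, and Theorem 3 follows their model. We know of no earlier result of this type for count mechanisms.

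Strongly polynomial algorithms for general linear programming have recently been reported; see [7] and its references. Our runtime result concerns the finer question of reaching quadratic time.

## 3 Basic Tools and a Tractable Case

Throughout, runtime means arithmetic operations and comparisons, with $\alpha$ given. Asymptotic constants may depend on $\epsilon$ and on the fixed parameters of the loss. Rescaling $z$ changes neither $F[z]$ nor the minimizers, so our constructions leave $z$ unnormalized.

A column *rises* at a step if it is multiplied by exactly $\alpha$, and *falls* if it is divided by exactly $\alpha$.

**Observation 1.** An NI vector satisfies $v_i\le\alpha^{|i-i'|}v_{i'}$, with equality exactly when it rises at every step from $i'$ to $i$. In particular, it is either positive or zero. Hence $z_j=0$ forces column $j$ of every $T\in F[z]$ to vanish.

In each construction one column, called the *hub*, takes the probability left over by the others.

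**Lemma 1.** *Consider a step, in either direction, between two adjacent rows that each sum to one. Suppose the non-hub columns are NI at this step, and measure their masses in the starting row.*

*(a) If those that do not fall have mass at most $\theta$, and those that do not rise have mass at most $\alpha\theta$, then the hub is NI at this step.*

*(b) If each of them rises or falls, then the hub falls if and only if the rising columns have mass $\theta$.*

Part (b) turns tight privacy constraints into a linear equation on any chosen set of columns.

For contrast, we record that convex losses are easy. The structure behind this fact follows from [14], because Lagrange multipliers for $zT=z$ preserve supermodularity. We include a direct proof but do not count it as a contribution.

**Proposition 1.** *If $d\mapsto\ell(|d|)$ is convex on the integers, a member of $\operatorname{Opt}(\ell,z)$ can be computed in $O(n^2)$ operations.*

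## 4 Every Polytope Is a Set of Optimal Mechanisms

For a real $d\times d$ matrix $A$, define
$$P(A)=\Big\{x\in\mathbb R^d: x\ge0,\ \sum_s x_s=1,\ Ax=0\Big\}.$$
Every nonempty polytope is affinely isomorphic to some $P(A)$. This is clear for a point. Otherwise, a positive combination of the facet slacks is constant, so the rescaled slacks map the polytope onto a section of a simplex.

**Theorem 1.** *Fix $\epsilon>0$, an integer $p\ge1$, and $\eta\in(0,1)$. There is a strictly increasing loss $\ell$ satisfying*
$$(1-\eta)k^p\le\ell(k)\le k^p\qquad(k=0,1,2,\dots)$$
*with the following property. For every real $d\times d$ matrix $A$ with $P(A)\neq\emptyset$, there is a target $z$ on $\operatorname{poly}(d)$ levels such that $\operatorname{Opt}(\ell,z)$ is affinely isomorphic to $P(A)$. Both $z$ and the map from $\operatorname{Opt}(\ell,z)$ to $P(A)$ can be computed in $\operatorname{poly}(d)$ operations.*

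The proof has two parts. We first make the loss select a prescribed face on a block of rows. We then find one face whose shape can be controlled through $z$ alone.

### 4.1 Selecting a Face With the Loss

For a large integer $q$, set
$$K=2+(q+1)(10q+2),\qquad M=q+2,\qquad D=q^4,$$
$$n_q=D+(M+1)K,\qquad \nu=\alpha^{-2D}.$$

**Definition 1.** Given positive *capacities* $c_1,\dots,c_M$ and *weights* $\omega_0,\dots,\omega_{K-1}$, let
$$\rho=\frac{\sum_r\omega_r}{1+\sum_r\omega_r\alpha^r}.$$
The *block polytope* $Q$ consists of the matrices $(X_{r,j})$, with $0\le r<K$ and $0\le j\le M$, that have NI columns and satisfy
$$\sum_{j=0}^M X_{r,j}=1-\rho\alpha^r\quad\text{for all }r,\tag{1}$$
$$X_{0,j}+\sum_r\omega_rX_{r,j}=c_j\quad\text{for all }j\ge1.\tag{2}$$

Column $0$ is the hub. Equation (2) will be the fixed-point constraint. The term $\rho\alpha^r$ accounts for the probability of outputting one of the block's own levels.

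**Definition 2.** A *penalty* is a $K\times(M+1)$ matrix $C$, with entries in $[-2\alpha^2,2\alpha^2]$, such that $\langle C,X\rangle\ge0$ whenever $X$ has NI columns. A row $r\ge1$ is *idle* if $C$ vanishes on it. Weights are *admissible* if they lie in $[\nu/2,2\nu]$ on idle rows and equal $\nu$ elsewhere. We write
$$\Phi=\{X\in Q:\langle C,X\rangle=0\}.$$

**Lemma 2.** *Let $q$ be large, let $C$ be a penalty, and suppose $\theta/2\le\sum_jc_j\le1/2$. There are numbers $\gamma_{r,j}\in[0,1/2)$, independent of the weights and with $\gamma_{r,0}=0$, for which the following holds. Suppose that $0\le\ell(k)\le k^p$ for $k<K$, that $\ell(k)=k^p$ for $K\le k<D$, and that*
$$\ell(D+r+jK)=D^p+r+(jK)^p-\gamma_{r,j}\qquad(0\le r<K,\ 0\le j\le M).\tag{3}$$
*Then, for all admissible weights with $\Phi\ne\emptyset$, there is a target $z$ on $n_q$ levels such that extracting a fixed submatrix maps $\operatorname{Opt}(\ell,z)$ bijectively onto $\Phi$.*

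The intuition is to put a heavy level between the block and the outputs we wish to control. The loss is nearly additive along paths through that level. Its additive part contributes the same amount to every fixed-point mechanism, so the small corrections $\gamma_{r,j}$ decide the optimum.

### 4.2 Storing a Linear System in the Target

**Lemma 3.** *For large $q$, there are a penalty and capacities as in Lemma 2 with the following property. For every real $q\times q$ matrix $A$, some admissible weights make $\Phi$ affinely isomorphic to $P(A)$.*

Using Lemma 1(b), we force $q$ columns to carry the same nondecreasing sequence, up to known offsets. Its rescaled increments are the variables $x$. Small changes to the weights of idle rows then turn the fixed-point constraint of the $k$th column into $(Ax)_k=0$. The penalty and capacities do not depend on $A$, which is why one loss suffices.

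## 5 Lower Bounds for Constructor Algorithms

We now allow all row-wise concentrating errors. This gives constructions of linear size that tolerate approximation. Call $T\in F[z]$ *$\delta$-optimal* for $W$ if its error is at most $1+\delta$ times the minimum over $F[z]$.

**Theorem 2.** *Fix $\epsilon>0$. For every large $n$, with $k=\lfloor(n-4)/5\rfloor$, there is a target $z$ for which the following hold as $W$ ranges over the row-wise concentrating matrices.*

*(a) Any subset of $F[z]$ containing an $n^{-6}$-optimal mechanism for every $W$ has at least $2^{k^2}$ members. Conversely, $2^{2n(n-1)}$ members suffice, even for exact optimality.*

*(b) Any set of scales whose conic combinations supply the columns of an optimal mechanism for every $W$ has at least $2^k$ members.*

*(c) No $\epsilon$-differentially private mechanism on the $n$ levels, with countably many outputs, can be post-processed into an optimal member of $F[z]$ for every $W$.*

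There are only $2^{n-1}$ scales, so both counting bounds are tight up to a constant factor in the exponent.

**Theorem 3.** *Fix $\epsilon>0$ and let $k$ be large. Let $A\in\{0,1\}^{k\times k}$ and $b\in\mathbb R^k$, and suppose $Ax=b$ has a solution in $[0,1]^k$. In $O(k^2)$ operations one can construct a target $z$ and a row-wise concentrating $W$ on $6k+5$ levels such that, for every $\delta\ge0$, any $\delta$-optimal mechanism yields, in $O(k)$ further operations, a vector $x\in[0,1]^k$ with*
$$\|Ax-b\|_\infty=O(\delta k^7).$$

Thus a constructor running in $O(n^c\operatorname{polylog}(n/\delta))$ operations, with $c\ge2$, gives a high-accuracy solver for these systems with the same exponent. The best bounds we know for dense systems rely on fast matrix multiplication, as in [3], and we know of no nearly quadratic one.

## 6 Discussion

The theorem of Ghosh et al. asks only that the loss be monotone. With a fixed point, monotonicity is not enough for a compact theory. Convex losses remain tractable, but a loss arbitrarily close to absolute deviation or squared error already produces every polytope.

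Our results have several restrictions. The targets are worst cases, with zero entries and exponentially small positive entries. Theorem 1 concerns exact optimality, and necessarily so to some degree: Proposition 1 approximates its optimum within a factor $1/(1-\eta)$. Theorems 2 and 3 use row-dependent losses and require at least inverse-polynomial accuracy. Theorem 3 is a reduction, not an unconditional time bound, and it leaves room to improve on solvers that ignore the structure of $F[z]$.

It remains open whether similar behavior occurs for the zero-one loss, or for targets close to uniform.

# Appendix

## A Proofs from Section 3

**Proof of Lemma 1.** Let $y_j,y'_j$ be the non-hub entries of the two rows, and let $h,h'$ be the hub entries. The row sums give
$$\alpha h'-h=(\alpha^2-1)\theta-\sum_j(\alpha y'_j-y_j),\tag{4}$$
$$\alpha h-h'=(\alpha-\alpha^{-1})\alpha\theta-\sum_j(\alpha y_j-y'_j).$$
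A summand in (4) is at most $(\alpha^2-1)y_j$. It attains this value if the column rises, and it vanishes if the column falls. A summand in the second identity is at most $(\alpha-\alpha^{-1})y_j$, and it vanishes if the column rises. Both claims follow. ∎

**Proof of Proposition 1.** Let $f(u)=\min\{\alpha u,\,1-(1-u)/\alpha\}$, an increasing bijection of $[0,1]$. Put $\psi(u)=(u,f(u),f(f(u)),\dots)^\top\in\mathbb R^n$.

For normalized $z$, the function $z\psi(u)$ increases strictly from $0$ to $1$. It is piecewise linear, with breakpoints among $\theta\alpha^{-i}$ for $0\le i\le n-2$. In $O(n^2)$ operations we can therefore find $\psi^k=\psi(u_k)$ with $z\psi^k=\sum_{j\ge k}z_j$, for $0\le k\le n$. The slopes of $f$ are $\alpha^{\pm1}$, so the columns $\psi^k-\psi^{k+1}$ are NI. They form a member of $F[z]$.

Given any $T\in F[z]$, let $\phi^k$ be the sum of its columns $j\ge k$. Both $\phi^k$ and $\mathbf 1-\phi^k$ are NI, so $\phi^k_{i+1}\le f(\phi^k_i)$. Once $\psi^k_i\ge\phi^k_i$ holds, it thus holds at all later indices. Since $z\psi^k=z\phi^k$, we obtain
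$$\sum_{i\ge a}z_i\psi_i^k\ge\sum_{i\ge a}z_i\phi_i^k\quad\text{for all }a,k.$$
Let $g\ge0$ be the centered second difference of $d\mapsto\ell(|d|)$. Telescoping gives
$$\ell(|i-j|)=\ell(i)+\ell(j)-\ell(0)-\sum_{a=1}^i\sum_{k=1}^jg(a-k).$$
The error of $T$ is therefore a constant minus $\sum_{a,k\ge1}g(a-k)\sum_{i\ge a}z_i\phi^k_i$. Our mechanism maximizes every term. ∎

## B Proofs from Section 4

All asymptotics in this appendix are as $q\to\infty$.

### B.1 Selecting a Face

**Proof of Lemma 2.** There are six steps.

**Step 1:** *Choose the target and the loss.* Relabel the $n_q$ levels as $-(D+K-1),\dots,MK$. The hub is level $0$. The *block levels* and *active levels* are
$$\mathcal B=\{-(D+r):0\le r<K\},\qquad\mathcal J=\{jK:1\le j\le M\}.$$
Let $S=\alpha^{-D}\sum_jc_j\alpha^{jK}$. For large $q$,
$$\alpha^{-D}\le S\le\alpha^{-D/2}.$$
Set $z_{-(D+r)}=\omega_r$, $z_{jK}=c_j$, and $z_0=\alpha^D(1-S)$. All other entries are zero. Then
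$$\sum_{i\ge0}z_i\alpha^i=\alpha^D.\tag{5}$$

Write $\tau(i,i')=\ell(|i-i'|)-\ell(|i|)-\ell(|i'|)$. This symmetric function vanishes if either argument is $0$. On $\mathcal J\times\mathcal J$ it involves only values where $\ell(k)=k^p$, and it lies in $[-2n_q^p,-1]$. For $j\ge1$, define
$$\kappa_j=-\alpha^{-D}\sum_{i\in\mathcal J}z_i\alpha^i\,\tau(i,jK)\in[S,\,2n_q^pS],$$
$$\gamma_{r,j}=\kappa_j+\nu^2-\nu\big(C_{r,j}-C_{r,0}-\mathbb I(r=0)\big).$$
These numbers do not depend on $\omega$. Since $\nu=o(S)$,
$$S/2\le\gamma_{r,j}\le3n_q^pS<1/2.\tag{6}$$
By (3), $\tau(-(D+r),jK)=-\gamma_{r,j}$. On $\mathcal B\times\mathcal B$, the function $\tau$ lies in $[-2n_q^p,-2]$.

**Step 2:** *Embed $Q$ in $F[z]$.* Given $X\in Q$, define $T(X)$ as follows.

- Column $jK$, for $j\ge1$, has entry $X_{r,j}$ in row $-(D+r)$, and entry $X_{0,j}\alpha^{|i|-D}$ in each row $i\ge-D$.
- Column $-(D+r)$ has entry $\omega_r\alpha^{|i|-D}/(1+\sum_{r'}\omega_{r'}\alpha^{r'})$ in each row $i$.
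- The hub completes each row to sum one. The remaining columns are zero.

The non-hub columns are NI. They satisfy their fixed-point equations by (2) and (5), and the row sums then give the hub's equation.

On the block, the hub equals column $0$ of $X$ by (1), so it is NI there. In rows $i\ge-D$, all other columns fall toward level $0$. Their total mass is at most $\rho+\sum_jc_j\le\alpha\theta$, so Lemma 1(a) applies. Hence $T(X)\in F[z]$.

**Step 3:** *Remove the additive part of the error.* Let $T\in F[z]$ be arbitrary. Its row sums and fixed-point equations show that its error is
$$2\sum_iz_i\ell(|i|)+\sum_{i'\in\mathcal J\cup\mathcal B}\ \sum_iz_i\tau(i,i')t_{i,i'}.\tag{7}$$
Let $X_{r,j}=t_{-(D+r),jK}$ for $0\le j\le M$. For a column $v$, put
$$\operatorname{sl}_i(v)=\alpha^{|i|}v_0-v_i\ge0.$$
Note that $\operatorname{sl}_0(v)=0$. Below, a *constant* is a quantity independent of $T$.

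**Step 4:** *Analyze the active columns.* Let $v$ be column $jK$, with $j\ge1$. Add the constant $(\kappa_j+\nu^2)\,zv$ to its contribution to (7). The result is $\sum_iz_if_iv_i$, where $f_i=\tau(i,jK)+\kappa_j+\nu^2$.

We have $f_i<0$ on $\mathcal J$. By (5) and the definition of $\kappa_j$, we also have $\sum_{i\ge0}z_if_i\alpha^i=\nu^2\alpha^D$. Therefore
$$\sum_{i\ge0}z_if_iv_i=\nu^2\alpha^Dv_0+\sum_{i\in\mathcal J}z_i|f_i|\operatorname{sl}_i(v).$$
On the block, $f_{-(D+r)}=\nu(C_{r,j}-C_{r,0}-\mathbb I(r=0))$. Admissibility gives $\omega_r=\nu$ whenever this is nonzero. Thus
$$\sum_iz_if_iv_i=\nu^2\sum_r(C_{r,j}-C_{r,0})X_{r,j}+\nu^2\operatorname{sl}_{-D}(v)+\sum_{i\in\mathcal J}z_i|f_i|\operatorname{sl}_i(v).$$
By the row sums of $T$, the first terms on the right add up, over $j\ge1$, to a constant plus
$$\nu^2\langle C,X\rangle+\nu^2\sum_rC_{r,0}\sum_{i'\in\mathcal B}t_{-(D+r),i'}.\tag{8}$$

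**Step 5:** *Analyze the block columns.* Let $v$ be column $i'\in\mathcal B$. Combine its contribution to (7) with its share of the last term of (8). The result is $\sum_iz_ig_iv_i$, where
$$g_0=0,\qquad g_{jK}=\tau(jK,i'),\qquad g_{-(D+r)}=\tau(-(D+r),i')+\nu C_{r,0}.$$
By Step 1, $g_i\in[-3n_q^pS,-S/2]$ on $\mathcal J$, and $g_i\in[-3n_q^p,-1]$ on $\mathcal B$. Define
$$\kappa'=-\frac{\sum_iz_ig_i\alpha^{|i|}}{\sum_iz_i\alpha^{|i|}}.$$
The denominator is at least $\alpha^D$, so
$$0\le\kappa'\le3n_q^p\big(S^2+2K\nu\alpha^K\big)=o(S).$$
Hence $g_i+\kappa'<0$ on $\mathcal J\cup\mathcal B$. After adding the constant $\kappa'zv$, the column contributes
$$\sum_iz_i(g_i+\kappa')v_i=\sum_{i\in\mathcal J\cup\mathcal B}z_i|g_i+\kappa'|\operatorname{sl}_i(v).$$

**Step 6:** *Identify the minimizers.* We have written the error as a constant, plus $\nu^2\langle C,X\rangle$, plus a combination of slacks with positive coefficients. The slacks are those at $\mathcal J\cup\{-D\}$ for active columns, and those at $\mathcal J\cup\mathcal B$ for block columns.

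All the nonconstant terms are nonnegative, and all vanish at $T(X)$ for $X\in\Phi$. Since $\Phi\neq\emptyset$, the minimizers are exactly the mechanisms at which they vanish.

Suppose they vanish at $T$. By Observation 1, each active column is proportional to $\alpha^{|i|}$ for $i\ge-D$, and each block column is proportional to $\alpha^{|i|}$ everywhere. The fixed-point equations force the block columns to be those of Step 2, which gives (1). For the active columns they give (2). Thus $T=T(X)$ with $X\in\Phi$. ∎

### B.2 Storing a Linear System

**Proof of Lemma 3.** There are five steps. Put $\beta=q^{-2}$ and $\sigma=q^{-3}$. Call columns $1,\dots,q$ the *registers*, column $q+1$ the *counter*, and column $q+2$ the *ballast*. When applying Lemma 1, we regard $\rho\alpha^r$ as one more non-hub column, which always rises. Its entries are exponentially small in $q$.

**Step 1:** *Define the penalty.* We assign an exponent $e_j(r)$ to each column $j\ge1$ and each row, using three kinds of stages.

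- A *test* of two columns has two rows. These columns and the ballast have exponents $(0,1)$. The others have $(0,-1)$.
- A *tap* of register $k$ has eight rows, at offsets $0,\dots,7$. That register has exponents $(0,1,2,1,0,-1,-2,-1)$. The other columns have $(0,-1,-2,-1,0,-1,-2,-1)$.
- A *release* has two rows. The registers have exponents $(0,1)$. The counter and ballast have $(0,-1)$.

There are $q+1$ *epochs*, numbered $s=0,\dots,q$. Each epoch tests the counter with registers $1,\dots,q$ in order, then taps each register, and ends with a release. Epoch $0$ begins with one extra test, of registers $1$ and $2$. This uses exactly $K$ rows.

Set aside the rows at odd offsets in taps. For consecutive remaining rows $r<r'$, we have $|e_j(r)-e_j(r')|=r'-r$. The associated slack in column $j$ is $\alpha^{r'-r}$ times the entry with the lower exponent, minus the other entry.

Let $\langle C,X\rangle$ be the sum of the following nonnegative terms:

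- these slacks within each epoch, for every $j\ge1$;
- these slacks between epochs, for the ballast only;
- the hub slack $\alpha X_{r+1,0}-X_{r,0}$, for the first row $r$ of every test.

Each entry occurs in at most two slacks, so $C$ is a penalty. The rows set aside are idle.

By Observation 1, a matrix with NI columns has zero penalty exactly when the following two conditions hold. First, the hub falls at the first step of each test. Second, in epoch $s$, each column $j\ge1$ is a multiple of $\alpha^{e_j(r)}$, where the ballast's multiple does not depend on $s$. Denote these multiples by $v_{k,s}$ for register $k$, by $u_s$ for the counter, and by $\bar u$ for the ballast.

**Step 2:** *Define the weights.* Let $B_{k,s}$ be numbers of absolute value at most $1/(2+2\alpha^2)$, to be chosen in Step 5. Begin with all weights equal to $\nu$. At offsets $1,3,5$ of the tap of register $k$ in epoch $s$, add
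$$\nu B_{k,s}\,(-\alpha^2,\ 1+\alpha^2,\ -1).$$
The weights remain admissible.

This triple is orthogonal to both $(1,1,1)$ and $(\alpha,\alpha^3,\alpha^5)$, so $\rho$ does not depend on $B$. In a matrix of zero penalty, every column $j\ge1$ except register $k$ is constant on these three rows. Register $k$ has entries $v_{k,s}(\alpha,\alpha,\alpha^{-1})$. The only effect of $B$ on (2) is therefore to add
$$\nu(\alpha-\alpha^{-1})\sum_{s=0}^qB_{k,s}v_{k,s}\tag{9}$$
to the left side for register $k$.

**Step 3:** *Solve the tests.* Suppose for now that $\bar u=\theta-2\beta$. Let $\pi_{k,s}$ be the value of $\rho\alpha^r$ at the start of the test of the counter and register $k$ in epoch $s$. By Lemma 1(b), the hub falls in all tests exactly when
$$u_s+v_{k,s}=2\beta-\pi_{k,s}\quad\text{for all }k,s,\qquad v_{1,0}+v_{2,0}=2\beta-\rho.$$
Put $d_{k,s}=\pi_{q,s}-\pi_{k,s}\ge0$. This is nondecreasing in $s$, since each epoch multiplies it by $\alpha^{10q+2}$. The solutions are parametrized bijectively by $x\in\mathbb R^q$:
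$$v_{q,0}=\beta-\tfrac12(\rho+d_{1,0}+d_{2,0}),\qquad v_{q,s}=v_{q,s-1}+\frac{\sigma x_s}{q-s+1},$$
$$v_{k,s}=v_{q,s}+d_{k,s},\qquad u_s=2\beta-\pi_{q,s}-v_{q,s}.\tag{10}$$
Let $X(x)$ be the resulting matrix, with its hub defined by (1). The map $x\mapsto X(x)$ is affine and injective.

Between epochs, the NI constraints for the registers and the counter read
$$v_{k,s-1}\le v_{k,s}\le\alpha^2v_{k,s-1},\qquad\alpha^{-2}u_{s-1}\le u_s\le u_{s-1}.\tag{11}$$
For $k=q$, they imply $x\ge0$.

Conversely, suppose $x\ge0$ and $\sum_sx_s=1$. Then every $u_s$ and $v_{k,s}$ equals $\beta(1+o(1))$. The registers are nondecreasing in $s$ and the counter is nonincreasing, so (11) holds.

To check the hub, note that the non-hub columns other than the ballast have total mass $O(1/q)$ in every row. Every step is of one of the following kinds.

| Step | Mass that does not fall | Mass that does not rise |
|---|---|---|
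| First step of a test | $\theta$ | $o(1)$ |
| Step leaving a test | $o(1)$ | at most $\alpha\theta$ |
| Any other step where the ballast falls | $o(1)$ | at most $\theta+o(1)$ |
| Any other step where the ballast rises | at most $\theta/\alpha+o(1)$ | $o(1)$ |

Lemma 1(a) applies in each case. Hence all columns of $X(x)$ are NI.

**Step 4:** *Choose the capacities.* The entries of $X(x)$ in epoch $0$ do not depend on $x$. Epochs $1,\dots,q$ have identical exponents, and $\sum_{s\ge1}v_{q,s}$ is a constant plus $\sigma\sum_sx_s$. By (10), the quantity
$$X(x)_{0,j}+\nu\sum_rX(x)_{r,j}$$
is therefore an affine function of $\sum_sx_s$ alone. For the counter its slope is nonzero.

Define $c_j$ as the value of this function at $\sum_sx_s=1$. The capacities are positive, do not depend on $B$, and sum to $\theta+o(1)$, as Lemma 2 requires.

Now take any $X\in\Phi$. The left side of the ballast's equation (2) is a fixed positive multiple of $\bar u$, so $\bar u=\theta-2\beta$. By Step 3, $X=X(x)$ for some $x\ge0$. The counter's equation gives $\sum_sx_s=1$. The equation for register $k$ then says that (9) vanishes. Together with the converse in Step 3, this proves
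$$\Phi=\Big\{X(x):x\ge0,\ \sum_sx_s=1,\ \sum_{s=0}^qB_{k,s}v_{k,s}=0\text{ for all }k\Big\}.$$

**Step 5:** *Insert $A$.* The value $v_{k,0}$ is a positive constant; call it $\beta_k$. By (10),
$$x_s=\frac{q-s+1}{\sigma}\left(v_{k,s}-v_{k,s-1}-\frac{d_{k,s}-d_{k,s-1}}{\beta_k}\,v_{k,0}\right).$$
Thus $(Ax)_k$ is a homogeneous linear form in $v_{k,0},\dots,v_{k,q}$. Let $B_{k,0},\dots,B_{k,q}$ be its coefficients, multiplied by a positive number small enough to meet the bound in Step 2. Then $\Phi=\{X(x):x\in P(A)\}$. ∎

### B.3 One Loss for All Sizes

**Proof of Theorem 1.** Choose $q_1$ so large that, for all $q\ge q_1$, Lemmas 2 and 3 hold and $(D/n_q)^p\ge1-\eta$. Define $q_{m+1}=n_{q_m}$.

For each $q=q_m$, take the penalty and capacities from Lemma 3, and define $\ell$ on $[D,n_q-1]$ by (3). Elsewhere put $\ell(k)=k^p$. The value of $K$ for $q_{m+1}$ exceeds $n_{q_m}$. Hence these intervals are disjoint, and $\ell(k)=k^p$ on $[K,D)$ for every $q_m$.

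On a modified interval, the expression $D^p+r+(jK)^p$ starts at $D^p$ and grows by at least $1$ per step. It never exceeds $(D+r+jK)^p$. Since $\gamma_{0,0}=0$ and $0\le\gamma_{r,j}<1/2$, the loss is strictly increasing there and satisfies
$$(1-\eta)k^p\le D^p\le\ell(k)\le k^p.$$
It follows that $\ell$ is strictly increasing everywhere, and that it meets the hypotheses of Lemma 2 for every $q_m$.

Given $A$, let $q$ be the first $q_m\ge d$, so that $q=O(d^4)$. Replace $A$ by the block diagonal matrix $A\oplus I_{q-d}$, which only appends zero coordinates to $P(A)$. Lemmas 3 and 2 give the required target on $n_q=O(d^{16})$ levels.

The displayed formulas compute $B$, $\omega$, $c$, and $z$ in polynomially many operations. Equation (10) recovers $x$ from one column of any optimal mechanism. ∎

## C Proofs from Section 5

### C.1 A Common Construction

This appendix uses new parameters and the original labels $0,\dots,n-1$. Let $k$ be large, and take
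$$K=2k+2,\qquad a=k^{-2},\qquad M\le2k+1,\qquad n\ge2K+M.$$
The hub is level $n-1$. The $M$ levels just before it are *active*, and all earlier levels are *low*.

Choose positive masses $z_j$ for the active levels, with total at most $1/2$. Set $z_r=a$ for $r<K$, and give the other low levels mass zero. Choose $z_{n-1}>0$ so that $\sum_{i\ge K}z_i\alpha^{K-1-i}=1$. For $T\in F[z]$, Observation 1 gives
$$m_j(T):=t_{K-1,j}+a\sum_{r<K}t_{r,j}\le z_j,\tag{12}$$
with equality exactly when column $j$ falls at every step after row $K-1$.

Give each non-hub column a *profile*: $e_j(r)=0$ for even $r\le2k$, and $e_j(2s-1)\in\{-1,1\}$ for $1\le s\le k$. Low columns use only the sign $-1$. Some active columns may be declared *free*.

Let $\Pi(T)$ be the sum of the following privacy slacks:

- for each non-hub column and each step within rows $0,\dots,2k$, the quantity $\alpha$ times the entry with the lower exponent, minus the other entry;
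- for each non-hub column that is not free, $\alpha t_{2k+1,j}-t_{2k,j}$;
- optionally, the *tests* $\alpha t_{2s-1,n-1}-t_{2s-2,n-1}$ for $1\le s\le k$.

Define
$$g_j^\pm=(1+a)\alpha^{\pm1}+a\sum_{r\le2k}\alpha^{e_j(r)}=\alpha^{\pm1}+O(1/k),\qquad I_j=\Big[\frac{z_j}{g_j^+},\frac{z_j}{g_j^-}\Big].$$

Choose $y_j\in I_j$ for each non-hub column, using the right endpoint unless the column is free. Define $T(y)$ as follows. Column $j$ equals $y_j\alpha^{e_j(r)}$ for $r\le2k$. Its entry in row $K-1$ makes (12) an equality, and it falls thereafter. The hub completes the rows.

The condition $y_j\in I_j$ is exactly the NI constraint between rows $2k$ and $2k+1$, and the right endpoint corresponds to a fall. All fixed-point equations hold. The non-hub mass in row $K-1$ is at most $1/2+aK\le\alpha\theta$, so the hub is NI from that row on by Lemma 1(a). Thus $T(y)\in F[z]$ whenever its hub is NI on the first $K$ rows.

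**Lemma 4.** *One can compute a row-wise concentrating $W$ in $O(n^2)$ operations with the following property. Suppose some $T(y)$ lies in $F[z]$ and has $\Pi(T(y))=0$. Let $T$ be $\delta$-optimal, and put $\Delta=\delta k^3$. Then $\Pi(T)=O(\Delta)$, and each non-hub column satisfies:*

*(i) $t_{r,j}=t_{2k,j}\,\alpha^{e_j(r)}+O(\Delta)$ for $r\le2k$.*

*(ii) $t_{2k,j}$ is within $O(\Delta)$ of $I_j$, and of its right endpoint if $j$ is not free.*

*(iii) If $\delta=0$, the column falls at every step after row $K-1$.*

**Proof.** Write $\Pi(T)=\sum_{r<K}\sum_jC_{r,j}t_{r,j}$. Then $|C_{r,j}|\le2\alpha$, and all low columns of $C$ agree. Let $\lambda_j=0$ on low levels, and let $\lambda_j=1,\dots,M+1$ on the remaining levels in order. Define
$$w_{r,j}=\big(a+\mathbb I(r=K-1)\big)\lambda_j+a\,\frac{C_{r,j}+2\alpha}{4\alpha}\qquad(r<K),$$
and make all other rows zero.

The last term lies in $[0,a]$. So row $r$ is constant on the low levels, which include $0,\dots,2r$, and is nondecreasing afterwards. Hence $W$ is row-wise concentrating.

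Since $\sum_jm_j(T)=1+aK$, every $T\in F[z]$ satisfies
$$\langle W,T\rangle=V+\sum_{j<n-1}(M+1-\lambda_j)\big(z_j-m_j(T)\big)+\frac a{4\alpha}\Pi(T),$$
where
$$V=(M+1)(1+aK)+\frac{aK}2-\sum_{j<n-1}(M+1-\lambda_j)z_j.$$
The terms after $V$ are nonnegative and vanish at $T(y)$. Thus $V$ is the minimum, and $0\le V=O(k)$. For a $\delta$-optimal $T$ we get $\Pi(T)=O(\Delta)$, and $z_j-m_j(T)=O(\delta k)$ for non-hub $j$. This proves (iii).

Two consecutive even-row entries of a non-hub column differ by at most the sum of the two slacks between them. Every even-row entry up to row $2k$ is therefore within $\Pi(T)$ of $t_{2k,j}$. One further slack controls each odd-row entry, which proves (i).

Substituting (i) in the definition of $m_j(T)$ gives
$$(1+a)t_{2k+1,j}+a\,t_{2k,j}\sum_{r\le2k}\alpha^{e_j(r)}=z_j+O(\Delta).$$
Now $t_{2k+1,j}$ lies between $t_{2k,j}/\alpha$ and $\alpha t_{2k,j}$. If $j$ is not free, it is within $\Pi(T)$ of the former. This proves (ii). ∎

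### C.2 Size of a Description

**Proof of Theorem 2.** Take $M=k$, and give each active level mass $k^{-2}$. Use no free columns and no tests. The target does not depend on the $k^2$ signs in the active profiles.

For any choice of signs, the non-hub columns of $T(y)$ have total mass $O(1/k)$ in each row. Lemma 1(a) shows that $T(y)\in F[z]$, and $\Pi(T(y))=0$ by construction. So Lemma 4 applies.

(a) Take $\delta=n^{-6}$, so that $\Delta=O(k^{-3})$. For a $\delta$-optimal $T$ and an active column, (ii) gives $t_{2k,j}=\Theta(k^{-2})$. By (i), the sign of $t_{2s-1,j}-t_{2s,j}$ is then $e_j(2s-1)$.

Thus $T$ determines all $k^2$ signs, and the $2^{k^2}$ resulting matrices $W$ require different mechanisms. For the upper bound, take all vertices of $F[z]$. Each is determined by which of the $2n(n-1)$ privacy inequalities are tight.

(b) Take $\delta=0$. The first active column of any optimum follows its profile and then falls at every remaining step. It is therefore a positive multiple of a scale, and $2^k$ different scales arise.

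If a sum of NI vectors makes a privacy inequality tight, so does each summand. Hence every nonzero term in a conic representation of this column is a multiple of that same scale. All $2^k$ scales are needed.

(c) Post-processing forms each output column as a nonnegative combination of the original mechanism's NI columns, with coefficients at most one. By the argument in (b), for each of the $2^k$ scales the original mechanism must have columns proportional to it, with total mass $\Omega(k^{-2})$ in row $0$. These sets of columns are disjoint. Row $0$ would have mass $\Omega(2^k/k^2)>1$, a contradiction. ∎

### C.3 Constructor Runtime

**Proof of Theorem 3.** Take $M=2k+1$ and $n=6k+5$, and include the tests. Put $\beta=k^{-3}$.

**Step 1:** *Define the active columns.* For each variable $j$, use a free column with $e_j(2s-1)=2A_{s,j}-1$. Give it mass
$$z_j=\frac{\beta}{1/g_j^--1/g_j^+}=\Theta(\beta).$$
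Then $I_j=[l_j,l_j+\beta]$ with $l_j=\Theta(\beta)$. Let $\Lambda=\sum_jl_j+(k+1)\beta=O(k^{-2})$.

For each equation $s$, add a column whose only positive sign is in row $2s-1$. Its intended value is
$$\Lambda-\sum_jA_{s,j}l_j-\beta b_s.$$
This lies in $(0,\Lambda]$, because feasibility implies $0\le b_s\le k$. Finally, add a ballast column with all signs positive and intended value $\theta-\Lambda$.

These $k+1$ columns are not free. Give each one mass $g_j^-$ times its intended value, so that this value is the right endpoint of $I_j$. The active masses total $\theta/\alpha+O(1/k)\le1/2$. The whole construction takes $O(k^2)$ operations.

**Step 2:** *Verify the hypothesis of Lemma 4.* Give the free columns values $y_j=l_j+\beta x_j$, with $x\in[0,1]^k$. In $T(y)$, the non-hub columns that rise from row $2s-2$ have total mass
$$\theta+\beta(Ax-b)_s.\tag{13}$$
The non-hub columns other than the ballast have total mass $O(1/k)$.

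Now let $x$ solve $Ax=b$. The two masses in Lemma 1(a) are $(\theta,o(1))$ at each test, and $(o(1),\alpha\theta)$ at the following step. At the step into row $K-1$ they are $(o(1),\theta+o(1))$. Hence $T(y)\in F[z]$. By Lemma 1(b) the hub falls at every test, so $\Pi(T(y))=0$.

**Step 3:** *Decode a solution.* Let $T$ be $\delta$-optimal. For each free column, let $x_j$ be $(t_{2k,j}-l_j)/\beta$, clipped to $[0,1]$. By Lemma 4(ii), $t_{2k,j}=l_j+\beta x_j+O(\Delta)$. The other active columns are within $O(\Delta)$ of their intended values in row $2k$.

Apply (4) to rows $2s-2$ and $2s-1$. The hub and the columns with negative sign contribute slacks whose sum is at most $\Pi(T)$. By (i), each column with positive sign contributes $(\alpha^2-1)t_{2k,j}+O(\Delta)$. Therefore
$$\sum_{j:\,e_j(2s-1)=1}t_{2k,j}=\theta+O(k\Delta).$$
Comparing with (13) gives $\beta|(Ax-b)_s|=O(k\Delta)$. Hence $\|Ax-b\|_\infty=O(\delta k^7)$. ∎
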